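# Exact conditions and a square-root threshold for absolute continuity of the likelihood maximiser in missing values models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the nonparametric likelihood of a law that is observed directly, and also through auxiliary variables whose conditional densities are known, positive, and continuous and bounded in the hidden variable. Aubry and Hirose gave a sufficient condition for the maximiser to be absolutely continuous with respect to the direct observations, whatever the data. We replace it by a necessary and sufficient one. We then show that much less is needed when $m$ direct observations and $n$ observations of one auxiliary variable are drawn independently from the model. If the sizes are proportional and the hidden space is compact, absolute continuity holds eventually, almost surely, for every true law if and only if the Shtarkov integral is finite. Under a smoothness and fourth moment hypothesis, if $m/\sqrt n\to t\in(0,\infty]$, its probability converges to $\mathbb P(\sup W\le t)$ for an explicit Gaussian process $W$. In particular $m/\sqrt n\to\infty$ suffices, and this order cannot be lowered for all true laws.

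## 1 Introduction

### 1.1 Direct and indirect observations

Let $\mathscr X,\mathscr Y_1,\dots,\mathscr Y_S$ be Polish spaces. An $\mathscr X$-valued variable $X$ has unknown law $\nu_0$, and for each $s$ an auxiliary variable $Y_s$ has conditional density $f_s(y|x)$ with respect to a probability measure $\zeta_s$. Throughout the paper $f_s$ is strictly positive, universally measurable in $y$ and continuous in $x$, and
$$\beta_s(y):=\sup_x f_s(y|x)<\infty .$$

The data are probability measures $\mu_X,\mu_{Y_s}$, typically empirical ones, with positive weights $w_0,w_s$ of sum 1. On the disjoint union of the $\mathscr Y_s$, let $f$ and $\beta$ be the functions equal to $f_s$ and $\beta_s$ on $\mathscr Y_s$, and put
$$M:=\sum_{s=1}^S w_s\mu_{Y_s},\qquad w:=1-w_0,\qquad f(y;\nu):=\int f(y|x)\,d\nu(x).$$
The log-likelihood of a probability measure $\nu$ on $\mathscr X$ is
$$\mathfrak L(\nu):=w_0\int\log\frac{d\tilde\nu}{d\mu_X}\,d\mu_X+\int\log f(y;\nu)\,dM(y),\tag{1}$$
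where $\nu=\tilde\nu+\hat\nu$ with $\tilde\nu\ll\mu_X$ and $\hat\nu\perp\mu_X$.

We only consider *admissible* $\mu_{Y_s}$, meaning that $\log\beta$ and every $\log f(\cdot|x)$ are $M$-integrable. Then $\mathfrak L$ takes values in $[-\infty,\infty)$. Empirical measures are always admissible.

### 1.2 Restricted and unrestricted maximisers

In applications one usually maximises (1) only over $\nu\ll\mu_X$, that is, over weights placed on the observed values of $X$. Aubry and Hirose [1, Theorem 2] proved that this restriction loses nothing, for any data, when
$$\sum_{s=1}^S w_s\gamma_s<1,\qquad\text{where}\quad \gamma_s:=\sup_{y,x,x'}\frac{f_s(y|x)}{f_s(y|x')}.\tag{2}$$
For $S=1$, with $m$ direct and $n$ indirect observations, (2) reads $m>(\gamma_1-1)n$. It thus asks for a fixed proportion of direct observations. It never holds for Gaussian or Poisson kernels, where $\gamma_1=\infty$.

Other work on this model concerns estimation. Van der Vaart and Wellner [13] studied existence and consistency of the maximiser, van der Vaart [12] its efficiency, and Bickel and Ritov [2] efficient sieve estimators. Zhang and Rockette [14] considered both the restricted and the unrestricted estimator in regression with missing covariates. Hirose [7] studied differentiability of the restricted one. For multinomial likelihoods under convex constraints, Grendár and Špitalský [6] analysed when unobserved outcomes receive mass. We know of no earlier determination of the probability that the two maximisers of (1) are equal.

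### 1.3 Outline of the results

In § 2 we find the exact condition under which $\mathfrak L$ has an absolutely continuous maximiser for all $\mu_X$, and we bound the singular mass when the condition fails (Theorem 1). This contains the sufficiency of (2) and settles the case of equality. It also shows that the converse stated in [1] can fail when there are several auxiliary variables.

The rest of the paper takes $S=1$ and independent samples drawn from the model. In § 3 the sample sizes are proportional. If the Shtarkov integral $\int\beta\,d\zeta$ (see [11]) is finite, the constant $\gamma_1$ can be replaced by a sharp constant $\gamma_*\le\gamma_1$, equal to 1 when $\mathscr X$ is compact. If the integral is infinite and $\nu_0$ has finite support, absolute continuity fails infinitely often (Theorem 2).

Our main result is in § 4. Suppose that $f(y|\cdot)/f(y;\nu_0)$ has a finite fourth moment in a Hilbert space of bounded functions, as it does for Gaussian location mixtures on a compact set. If $m/\sqrt n\to t\in(0,\infty]$, then
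$$\mathbb P(\mathfrak L\text{ has a maximiser }\nu\ll\mu_X)\longrightarrow\mathbb P\Big(\sup_x W(x)\le t\Big)$$
for an explicit Gaussian process $W$ (Theorem 3). For such models the linear requirement of [1] drops to $m/\sqrt n\to\infty$, which is the best condition valid for all $\nu_0$ (Corollary 4.5).

## 2 Absolute continuity for arbitrary observations

### 2.1 Optimality criterion

For a probability measure $\nu$ let
$$\Phi_\nu(x):=\int\frac{f(y|x)}{f(y;\nu)}\,dM(y),\qquad\text{so that}\quad\int\Phi_\nu\,d\nu=w .$$
The next two lemmata adapt to (1) the gradient criterion of Lindsay [9] and the ascent property of the EM algorithm [5].

**Lemma 2.1.** *Let $\nu=g\mu_X$ be a probability measure such that $\mathfrak L(\nu)>-\infty$ and*
$$g\,(1-\Phi_\nu)=w_0\qquad\mu_X\text{-a.e.}\tag{3}$$
*If $\sup\Phi_\nu\le1$, then $\nu$ is the unique maximiser of $\mathfrak L$. Otherwise $\mathfrak L$ has no absolutely continuous maximiser.*

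*Proof.* Let $\nu'=g'\mu_X+\hat\nu'$ be a probability measure such that $\Phi_\nu\le1$ holds $\nu'$-a.e. By $\log r\le r-1$ and (3),
$$\mathfrak L(\nu')-\mathfrak L(\nu)\le w_0\int\Big(\frac{g'}g-1\Big)d\mu_X+\int\Phi_\nu\,d\nu'-w=-\int(1-\Phi_\nu)\,d\hat\nu'\le0 .$$
Equality forces $g'=g$, hence $\nu'=\nu$. This proves the first claim. Since $\Phi_\nu<1$ holds $\mu_X$-a.e., it also shows that $\nu$ is always best among absolutely continuous measures.

If $\Phi_\nu(x)>1$, use
$$\mathfrak L\big((1-h)\nu+h\delta_x\big)-\mathfrak L(\nu)\ge w_0\log(1-h)+\int\log\Big(1-h+h\frac{f(y|x)}{f(y;\nu)}\Big)dM(y).$$
Divided by $h$, the right side tends to $\Phi_\nu(x)-1>0$ as $h\downarrow0$, by monotone convergence. So $\nu$ is not a maximiser. □

**Lemma 2.2.** *If $\mathfrak L(\nu)>-\infty$, the probability measure $\nu^+:=w_0\mu_X+\Phi_\nu\nu$ satisfies $\mathfrak L(\nu^+)>\mathfrak L(\nu)$ unless $\nu^+=\nu$.*

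*Proof.* We have $\mu_X\ll\nu$, so $\nu^+=r\nu$ for some density $r$. Apply Jensen's inequality to the probability measures $f(y|x)\,d\nu(x)/f(y;\nu)$:
$$\mathfrak L(\nu^+)-\mathfrak L(\nu)\ge w_0\int\log r\,d\mu_X+\int\Phi_\nu\log r\,d\nu=\int\log r\,d\nu^+ .$$
The last term is the relative entropy of $\nu^+$ with respect to $\nu$. □

For $\nu\ll\mu_X$, the equation $\nu^+=\nu$ is exactly (3).

### 2.2 The exact condition

Define
$$\Gamma:=\sup_{x,x'}\int\frac{f(y|x)}{f(y|x')}\,dM(y),\qquad \Gamma_{\max}:=\sup_{x,x'}\sum_{s=1}^S w_s\sup_y\frac{f_s(y|x)}{f_s(y|x')} .$$
Then $w\le\Gamma\le\Gamma_{\max}\le\sum_s w_s\gamma_s$. Jensen's inequality gives $1/f(y;\tau)\le\int d\tau(x')/f(y|x')$, so for all probability measures $\sigma,\tau$
$$\int\frac{f(y;\sigma)}{f(y;\tau)}\,dM(y)\le\Gamma .\tag{4}$$

**Lemma 2.3.** *Suppose that $\Gamma<\infty$. For any probability measure $\nu$ and Borel set $A$, with $\rho:=\nu(A)$,*
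$$\int_A\Phi_\nu\,d\nu\le\frac{w\Gamma\rho}{\Gamma\rho+w(1-\rho)} .$$

*Proof.* We may assume $0<\rho<1$. Let $\sigma,\tau$ be the conditional laws of $\nu$ on $A$ and on its complement, and let $r:=f(\cdot;\sigma)/f(\cdot;\tau)$. The left side equals $\int\rho r/(\rho r+1-\rho)\,dM$. The integrand is concave and increasing in $r$, and by (4) the mean of $r$ under $M/w$ is at most $\Gamma/w$. Jensen's inequality concludes. □

**Theorem 1.** *Fix admissible $\mu_{Y_1},\dots,\mu_{Y_S}$.*

*(i) If $\Gamma\le1$, then for every $\mu_X$ the log-likelihood has a unique maximiser $\nu$, and $\nu(A)\le\sqrt{\mu_X(A)}$ for all Borel sets $A$. In particular $\nu\ll\mu_X$.*

*(ii) If $\Gamma>1$, there is a Dirac mass $\mu_X$ for which no absolutely continuous maximiser exists.*

*(iii) If $1<\Gamma<\infty$, then for every $\mu_X$ any maximiser satisfies $\hat\nu(\mathscr X)\le w(\Gamma-1)/(\Gamma-w)$.*

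*Consequently, an absolutely continuous maximiser exists for all $\mu_X$ and all admissible $\mu_{Y_s}$ if and only if $\Gamma_{\max}\le1$.*

*Proof.* (i) Let $\mathscr C$ be the set of probability measures such that
$$w_0\mu_X(A)\le\nu(A)\le\sqrt{\mu_X(A)}\qquad\text{for all }A.$$
It contains $\mu_X$. Their densities form a convex, closed and uniformly integrable subset of $L^1(\mu_X)$, which is therefore weakly compact.

The first term of (1) is norm-continuous on $\mathscr C$, because the densities are at least $w_0$. For the second term, fix $x_0$. By (4), applied to the ratio and to its inverse, the functions $\log\big(f(\cdot;\nu)/f(\cdot|x_0)\big)$ are bounded in $L^2(M)$. They depend continuously on $\nu$ at each $y$, since $\beta(y)<\infty$, so Vitali's theorem gives norm-continuity. Being concave, $\mathfrak L$ is weakly upper semicontinuous on $\mathscr C$ and attains its maximum there at some $\nu$.

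We check that $\nu^+\in\mathscr C$. The lower bound is clear. The bound of Lemma 2.3 increases with $\Gamma$ and $\rho$, so with $r:=\sqrt{\mu_X(A)}$,
$$\nu^+(A)\le w_0r^2+\frac{wr}{w+w_0r}=w_0r^2+r-\frac{w_0r^2}{w+w_0r}\le r .$$
Lemma 2.2 now gives $\nu^+=\nu$. By (4), $\Phi_\nu\le\Gamma\le1$ everywhere, and Lemma 2.1 applies.

(ii) Choose $x,x'$ for which the integral defining $\Gamma$ exceeds 1. Then $\nu=\mu_X=\delta_{x'}$ satisfies (3), and $\Phi_\nu(x)>1$.

(iii) A maximiser satisfies $\nu^+=\nu$. If $A$ is a $\mu_X$-null set carrying $\hat\nu$, then $\rho:=\hat\nu(\mathscr X)=\int_A\Phi_\nu\,d\nu$. When $\rho>0$, Lemma 2.3 yields $\Gamma\rho+w(1-\rho)\le w\Gamma$, which is the claim.

Finally, $\Gamma_{\max}$ is the supremum of $\Gamma$ over Dirac masses $\mu_{Y_s}$. □

The bound in (iii) is attained when $\mathscr X$ has two points, $S=1$, $\mu_Y=\delta_y$, and $\mu_X$ is the Dirac mass at the point where $f(y|\cdot)$ is smaller. Note also that existence had to be proved: the compactness argument of [1, Theorem 1] allows mass to escape from a noncompact $\mathscr X$.

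**Several auxiliary variables.** Let $\mathscr X=\{1,\dots,S\}$ and $w_s=w/S$. Let $Y_s$ be Bernoulli, with parameter $2/3$ if $x=s$ and $1/3$ otherwise. For $S\ge2$, condition (2) requires $w_0>1/2$, whereas $\Gamma_{\max}=w(S+2)/S$ and the exact condition is $w_0\ge2/(S+2)$. Hence the converse in [1, Theorem 2], which is proved there for $S=1$, does not extend to general $S$.

## 3 Absolute continuity for sampled observations

From now on $S=1$ and we omit the index $s$. Several auxiliary variables reduce to this case if the type of each indirect observation is drawn at random, independently of $X$.

Let $(X_i)$ and $(Y_j)$ be independent i.i.d. sequences with laws $\nu_0$ and $P:=f(\cdot;\nu_0)\zeta$. The data are the empirical measures $\mu_X$ of $X_1,\dots,X_m$ and $P_n$ of $Y_1,\dots,Y_n$, where $m=m(n)\ge1$, and $w_0=m/(m+n)$. We write $Ph$ for $\int h\,dP$, and likewise for other measures. Put
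$$k(x,y)=k_x(y):=\frac{f(y|x)}{f(y;\nu_0)},\qquad\text{so that}\quad Pk_x=1,\quad\int k(x,y)\,d\nu_0(x)=1 .$$
Let $\mathcal E_n$ be the event that $\mathfrak L$ has a maximiser $\nu\ll\mu_X$. On $\mathcal E_n$ the maximiser is unique, by Lemmata 2.1 and 2.2.

### 3.1 Stability of the restricted maximiser

For $g\in\mathbb R^m$ and $u\in\mathbb R^n$ define
$$F_g(y):=\frac1m\sum_i k(X_i,y)g_i,\qquad Z_u(x):=\frac1m\sum_j\big(k(x,Y_j)u_j-1\big).$$
The measures $\nu\ll\mu_X$ form a finite-dimensional simplex, on which $\mathfrak L$ attains its maximum at some $\nu^*=\frac1m\sum_i g_i^*\delta_{X_i}$. Here $g_i^*$ is the density at $X_i$.

Set $u_j^*:=1/F_{g^*}(Y_j)$, so that $1-\Phi_{\nu^*}=w_0(1-Z_{u^*})$. Lemmata 2.2 and 2.1 give
$$g_i^*\big(1-Z_{u^*}(X_i)\big)=1,\qquad u_j^*F_{g^*}(Y_j)=1,\qquad\mathcal E_n=\Big\{\sup_x Z_{u^*}(x)\le1\Big\}.\tag{5}$$

The next lemma says that an approximate solution of these equations is close to the exact one. It is a primal-dual identity of the kind used in interior point methods [10]. Let $\psi(r):=r-1-\log r\ge0$.

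**Lemma 3.1.** *If all the numbers $g_i$, $u_j$ and $1-Z_u(X_i)$ are positive, then*
$$\sum_j\psi\Big(\frac{u_j}{u_j^*}\Big)\le\sum_i\psi\Big(g_i\big(1-Z_u(X_i)\big)\Big)+\sum_j\psi\big(u_jF_g(Y_j)\big).$$

*Proof.* Attach to $X_i$ the pair $(p,d)=(g_i,1-Z_u(X_i))$, and to $Y_j$ the pair $(p,d)=(F_g(Y_j),u_j)$. Define $(p^*,d^*)$ in the same way from $g^*,u^*$. Since $p^*d^*=1$,
$$\psi(p/p^*)+\psi(d/d^*)=\psi(pd)-(p-p^*)(d-d^*).$$
The products $(p-p^*)(d-d^*)$ attached to the $Y_j$ sum to
$$\frac1m\sum_{i,j}(g_i-g_i^*)\,k(X_i,Y_j)\,(u_j-u_j^*),$$
and those attached to the $X_i$ sum to the opposite. Add over all observations and discard nonnegative terms on the left. □

### 3.2 Samples of proportional sizes

In this subsection $m/n\to\lambda\in(0,\infty)$. The envelope $R:=\sup_x k_x$ satisfies $PR=\int\beta\,d\zeta$.

**Lemma 3.2.** *If $PR<\infty$, then almost surely*
$$\delta_n:=\max_{i\le m}|P_nk_{X_i}-1|+\max_{j\le n}|\mu_Xk(\cdot,Y_j)-1|\longrightarrow0 .$$

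*Proof.* For fixed $L$, Hoeffding's inequality given $X_i$, a union bound and the Borel–Cantelli lemma show that $\max_i|(P_n-P)(k_{X_i}\wedge L)|\to0$. The truncation error is at most $(P_n+P)(R\mathbf 1_{R>L})$, whose limit is small for large $L$. This deals with the first maximum.

For fixed $y$, the variables $k(X_i,y)$ are i.i.d. in $[0,R(y)]$ with mean 1. Their averages $\bar k_l(y)$ form a reverse martingale. Doob's inequality and the Chernoff bound give, for $0<\epsilon<1$,
$$\mathbb P\Big(\sup_{l\ge l_0}|\bar k_l(y)-1|\ge\epsilon\Big)\le2e^{-\epsilon^2l_0/(3R(y))}.$$
Choose $c>0$ such that $m(n)\ge cn$ for all $n$. Then
$$\sum_{j\ge1}\mathbb P\Big(\sup_{l\ge cj}|\bar k_l(Y_j)-1|\ge\epsilon\Big)\le\frac{6PR}{c\epsilon^2}<\infty .$$
So almost surely all but finitely many $j$ satisfy $|\bar k_{m(n)}(Y_j)-1|<\epsilon$ for every $n\ge j$. The strong law of large numbers handles the remaining $j$. □

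When $PR<\infty$, the process $\sup_x\sum_{j\le n}k_x(Y_j)$ is subadditive and integrable. By Kingman's theorem [8], almost surely
$$\sup_xP_nk_x\longrightarrow\gamma_*:=\inf_n\mathbb E\sup_xP_nk_x,\qquad\text{and}\qquad1\le\gamma_*\le\int\beta\,d\zeta\le\gamma .$$

**Theorem 2.** *Suppose that $m/n\to\lambda\in(0,\infty)$.*

*(i) Let $\int\beta\,d\zeta<\infty$. Almost surely, $\mathcal E_n$ holds for all large $n$ if $\gamma_*<1+\lambda$, and fails for all large $n$ if $\gamma_*>1+\lambda$. If $\mathscr X$ is compact, then $\gamma_*=1$.*

*(ii) Let $\int\beta\,d\zeta=\infty$ and let $\nu_0$ have finite support. Almost surely, $\mathcal E_n$ fails infinitely often.*

*Hence, for compact $\mathscr X$, the event $\mathcal E_n$ holds eventually, almost surely, for every $\nu_0$ if and only if $\int\beta\,d\zeta<\infty$.*

*Proof.* (i) Apply Lemma 3.1 with all $g_i=u_j=1$. Its right side is $O(n\delta_n^2)$, so $\frac1n\sum_j\psi(1/u_j^*)\to0$.

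Since $Z_{u^*}\ge-n/m$, (5) gives $g_i^*\ge w_0$. Thus $u_j^*\le1/(w_0(1-\delta_n))$ for large $n$. These two facts imply $\frac1n\sum_j|u_j^*-1|\to0$ and then, by truncating $R$, that $\frac1n\sum_jR(Y_j)|u_j^*-1|\to0$. Therefore
$$\sup_xZ_{u^*}(x)=\frac nm\Big(\sup_xP_nk_x-1\Big)+o(1)\longrightarrow\frac{\gamma_*-1}\lambda ,$$
and we conclude by (5). For compact $\mathscr X$, the strong law of large numbers in $C(\mathscr X)$ shows that $P_nk_x\to1$ uniformly in $x$.

(ii) Let $p$ be the smallest mass of an atom of $\nu_0$. Then $k(X_i,y)\le1/p$, so $u_j^*\ge p$ and
$$\sup_xZ_{u^*}(x)\ge\frac{pR(Y_n)-n}m .$$
As $PR=\infty$, the Borel–Cantelli lemma gives $\limsup R(Y_n)/n=\infty$. □

The densities in [1] are bounded, so their Shtarkov integral is finite. For such positive kernels on a compact space, sampled data therefore need no condition on the limiting proportion $\lambda>0$.

## 4 The square-root threshold

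We now allow $m/n\to0$ and make the following hypothesis.

**(H)** *There is a separable Hilbert space $H$ of Borel functions on $\mathscr X$, with $\sup|h|\le\|h\|$ for $h\in H$, such that $b(y):=k(\cdot,y)\in H$ for all $y$ and $P\|b\|^4<\infty$.*

For compact $\mathscr X\subset\mathbb R^d$, one can take the restrictions to $\mathscr X$ of a Sobolev space of order greater than $d/2$, with the norm suitably rescaled. Gaussian location kernels, and Poisson kernels on a compact subset of $(0,\infty)$, then satisfy $\|b(y)\|\le c\,e^{c|y|}$. So (H) holds for them for every $\nu_0$.

Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto $\{k_x:x\in\operatorname{supp}\nu_0\}^\perp$. Let $W$ be the centred Gaussian element of $H$, whose existence is checked below, with
$$\mathbb E\,W(x)W(x')=\langle\Pi k_x,\Pi k_{x'}\rangle_{L^2(P)} .\tag{6}$$

Until the end of the proof of Theorem 3 we assume (H) and $m/\sqrt n\to t\in(0,\infty]$, and we put
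$$\lambda:=m/n,\qquad\theta:=\sqrt n/m,\qquad\text{so that}\quad m\lambda\theta^2=1 .$$
Thus $\theta$ is bounded. If $t=\infty$ then $\theta\to0$, and if $t<\infty$ then $\lambda\to0$. Limits of random quantities are in probability unless stated otherwise.

### 4.1 The linearised equation

Let $a_x\in H$ represent evaluation at $x$, so that $\|a_x\|\le1$. The operator
$$J:L^2(P)\to H,\qquad Jh:=P(hb),$$
is Hilbert–Schmidt, with $\kappa:=\|J\|_{HS}^2=P\|b\|^2$ and $J^*a_x=k_x$. Define
$$C:=JJ^*=P(b\otimes b),\qquad C_n:=P_n(b\otimes b),$$
$$\Sigma:=\nu_0(a\otimes a),\qquad\Sigma_m:=\mu_X(a\otimes a),\qquad T:=J^*\Sigma J,\qquad T_m:=J^*\Sigma_mJ .$$
These operators are positive and of trace class.

The map $x\mapsto k_x$ is continuous into $L^2(P)$ by dominated convergence, and $T=\int k_x\otimes k_x\,d\nu_0(x)$. Hence $\Pi$ is the projection onto $\ker T$, and (6) corresponds to the trace class covariance $J\Pi J^*$. Moreover $Pb=1$ and $T1=1$, so $\Pi1=0$.

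The operators $C\Sigma_m$ and $T_m$ have the same nonzero spectrum. So $N:=(\lambda+C\Sigma_m)^{-1}$ exists, and
$$NJ=J(\lambda+T_m)^{-1}.$$
With $\xi:=(P_n-P)b$ and $\eta:=(\mu_X-\nu_0)a$, set
$$z':=N\xi,\qquad z'':=NC\eta,\qquad z:=z'-z'',\qquad q:=\eta+\Sigma_mz .$$
Then
$$\lambda z=\xi-Cq .\tag{7}$$
We shall prove that $z$ approximates $Z_{u^*}$ in $H$.

To estimate $z$ we normalise by $(\lambda+T)^{-1/2}$, as is usual in kernel ridge regression [4]. Let
$$U:=m^{-1/2}J(\lambda+T)^{-1/2},\qquad\phi(x):=U^*a_x,\qquad\phi_i:=\phi(X_i),$$
$$\sigma:=\sum_i(\phi_i-\mathbb E\phi_i),\qquad\Delta:=\sum_i\big(\phi_i\otimes\phi_i-\mathbb E\,\phi_i\otimes\phi_i\big).$$
The definitions give $(Uh)(x)=\langle\phi(x),h\rangle$, $\sigma=mU^*\eta$, and
$$\|U\|_{HS}^2\le\kappa\theta^2,\qquad m\,\mathbb E\,\phi_1\otimes\phi_1=mU^*\Sigma U=T(\lambda+T)^{-1}\le I,\tag{8}$$
$$(\lambda+T_m)^{-1}=(\lambda+T)^{-1/2}(I+\Delta)^{-1}(\lambda+T)^{-1/2}.\tag{9}$$
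Since $\operatorname{tr}\Sigma\le1$, (8) also shows that $V:=\sqrt m\,\Sigma U$ has $\|V\|_{HS}\le1$.

**Lemma 4.1.** *The quantities $\|U\sigma\|$, $\sum_i\|\phi_i\|^4$, $\|\Delta\|$, $\|\Delta\sigma\|$ and $\sum_i\langle\phi_i,\sigma\rangle^4$ all tend to 0.*

*Proof.* Let
$$\epsilon:=m\,\mathbb E\|U\phi_1\|^2=\theta^2\operatorname{tr}\big(J\,\lambda T(\lambda+T)^{-2}J^*\big).$$
The operators $\lambda T(\lambda+T)^{-2}$ have norm at most $1/4$ and tend strongly to 0 as $\lambda\to0$. As $J$ is Hilbert–Schmidt, $\epsilon\to0$ both for $t=\infty$ and for $t<\infty$. Clearly $\mathbb E\|U\sigma\|^2\le\epsilon$.

Next, $\|\phi(x)\|^2=\langle a_x,U\phi(x)\rangle\le\|U\phi(x)\|$, so $m\,\mathbb E\|\phi_1\|^4\le\epsilon$. By (8), $\|\phi(x)\|^2\le\kappa\theta^2$ is bounded, and Lemma A.1 gives the remaining claims. □

From now on we work on the event $\{\|\Delta\|\le1/2\}$. It depends only on the $X_i$, and its probability tends to 1.

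**Lemma 4.2.** *We have $\|z'\|=O_{\mathbb P}(\theta)$, $\|z''\|\to0$, $\sum_iz(X_i)^4\to0$ and $\sqrt m\,\|q\|=O_{\mathbb P}(1)$.*

*Proof.* We start with $z''$. By (9),
$$z''=U(I+\Delta)^{-1}\sigma=U(\sigma-r),\qquad\text{where }r:=(I+\Delta)^{-1}\Delta\sigma\to0 .$$
Hence $\|z''\|\to0$. Also $z''(X_i)=\langle\phi_i,\sigma\rangle-\langle\phi_i,r\rangle$ and $\sum_i\langle\phi_i,r\rangle^2\le\frac32\|r\|^2$, so $\sum_iz''(X_i)^4\to0$. The covariance of $\sigma$ is at most $I$, so $\mathbb E\|V\sigma\|^2\le1$. Thus $\sqrt m\,\Sigma z''=V(\sigma-r)$ is bounded in probability.

For $z'$, let $\mathbb E_X$ denote expectation given the $X_i$, and let $\bar b:=b-1$. Conditionally, $z'=\frac1n\sum_jN\bar b(Y_j)$ is centred, with covariance at most
$$\frac1nJ(\lambda+T_m)^{-2}J^*\le\frac1mJ(\lambda+T_m)^{-1}J^*=U(I+\Delta)^{-1}U^*\le2UU^* .$$
It follows that
$$\mathbb E_X\|z'\|^2\le2\kappa\theta^2,\qquad m\,\mathbb E_X\|\Sigma z'\|^2\le2,\qquad\mathbb E_Xz'(X_i)^2\le2\|\phi_i\|^2.\tag{10}$$

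Put $Q(y):=\lambda^2\mu_X\big((N\bar b(y))^2\big)$. Expanding the fourth moment of a sum of independent centred variables gives
$$\mathbb E_X\sum_iz'(X_i)^4\le12\sum_i\|\phi_i\|^4+\frac1{n^3}P\Big(\frac{mQ}{\lambda^2}\Big)^2=12\sum_i\|\phi_i\|^4+\theta^2P(Q^2).\tag{11}$$
For $h=N\bar b(y)$, take the inner product of $\lambda h+C\Sigma_mh=\bar b(y)$ with $\Sigma_mh$. This yields $\lambda\mu_X(h^2)\le\mu_X(h\,\bar b(y))$, hence $Q\le\|\bar b\|^2$. So (11) tends to 0 if $t=\infty$.

If $t<\infty$, then (10) gives $PQ\le2\lambda\sum_i\|\phi_i\|^2$. The mean of this bound is $2\operatorname{tr}\big(\lambda T(\lambda+T)^{-1}\big)$, which tends to 0. Since
$$P(Q^2)\le L\,PQ+P\big(\|\bar b\|^4\mathbf 1_{\|\bar b\|^2>L}\big)\qquad\text{for every }L,$$
(11) tends to 0 in this case too.

Finally, write $q=\eta+(\Sigma_m-\Sigma)z+\Sigma z$. Both $m\,\mathbb E\|\eta\|^2$ and $m\,\mathbb E\|\Sigma_m-\Sigma\|_{HS}^2$ are at most 1, and we have shown that $z$ and $\sqrt m\,\Sigma z$ are bounded in probability. □

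**Lemma 4.3.** *The element $z$ converges in law in $H$ to $W/t$, read as 0 when $t=\infty$.*

*Proof.* By Lemma 4.2, it is enough to treat $z'$ with $t<\infty$. We have
$$z'/\theta=\sqrt n\,(P_n-P)(\lambda Nb).$$
Sending $c\in L^2(P;H)$ to the operator $h\mapsto P(hc)$ is an isometry onto the Hilbert–Schmidt operators from $L^2(P)$ to $H$. It sends $\lambda Nb$ to $J\lambda(\lambda+T_m)^{-1}$. Let $b^\perp$ be the element sent to $J\Pi$.

By (9), $\|\lambda(\lambda+T_m)^{-1}-\lambda(\lambda+T)^{-1}\|\le2\|\Delta\|$. Moreover $\lambda(\lambda+T)^{-1}\to\Pi$ strongly. Therefore
$$\mathbb E_X\big\|z'/\theta-\sqrt n(P_n-P)b^\perp\big\|^2\le\big\|\big(\lambda(\lambda+T_m)^{-1}-\Pi\big)J^*\big\|_{HS}^2\longrightarrow0 .$$
The variable $b^\perp(Y)$ has mean $J\Pi1=0$ and covariance $J\Pi J^*$. The central limit theorem in $H$ concludes the proof. □

### 4.2 Return to the nonlinear equation

**Proposition 4.4.** *We have $\|Z_{u^*}-z\|\to0$.*

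*Proof.* Let $v_j:=\langle b(Y_j),q\rangle$ and $e:=\lambda^{-1}(C_n-C)q$, and take the trial vectors
$$g_i:=1+z(X_i),\qquad u_j:=1-v_j .$$
Using $\langle b(y),\nu_0a\rangle=1$ and (7), we find
$$F_g(Y_j)=1+v_j,\qquad Z_u=\lambda^{-1}(\xi-C_nq)=z-e .$$

With $p:=\sqrt m\,q$,
$$\sum_jv_j^4=\theta^2P_n\langle b,p\rangle^4,\qquad\sqrt m\,\|e\|=\theta\sqrt n\,\|(C_n-C)p\| .$$
Both quantities tend to 0 by Lemma A.2. Indeed $p=O_{\mathbb P}(1)$, which is enough when $\theta\to0$. When $t<\infty$, (7) gives in addition $Cp=\sqrt m(\xi-\lambda z)=O_{\mathbb P}(\sqrt\lambda)\to0$.

In particular $z(X_i)$, $e(X_i)$ and $v_j$ tend to 0 uniformly in $i,j$, so Lemma 3.1 applies with probability tending to 1. The arguments of $\psi$ on its right side are
$$1-z(X_i)^2+\big(1+z(X_i)\big)e(X_i)\qquad\text{and}\qquad1-v_j^2 .$$
Since $\psi(1+r)\le r^2$ for $|r|\le1/2$, we obtain
$$\sum_j\psi(u_j/u_j^*)\le2\sum_iz(X_i)^4+8m\|e\|^2+\sum_jv_j^4\longrightarrow0 .$$
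Thus $u_j/u_j^*\to1$ uniformly, and then $\sum_j(u_j-u_j^*)^2\to0$. By the Cauchy–Schwarz inequality,
$$\|Z_{u^*}-Z_u\|\le\theta\,\big(P_n\|b\|^2\big)^{1/2}\Big(\sum_j(u_j-u_j^*)^2\Big)^{1/2}\longrightarrow0 .$$
As $Z_u=z-e$ and $e\to0$, the result follows. □

### 4.3 The limit probability

**Theorem 3.** *Suppose that (H) holds and that $m/\sqrt n\to t\in(0,\infty]$. Then, with $W$ defined by (6),*
$$\mathbb P(\mathcal E_n)\longrightarrow\mathbb P\Big(\sup_{x\in\mathscr X}W(x)\le t\Big).$$
*In particular, if $m/\sqrt n\to\infty$, then with probability tending to 1 the log-likelihood has a unique maximiser, and it is carried by the direct observations.*

*Proof.* The map $h\mapsto\sup_xh(x)$ is Lipschitz on $H$. By Lemma 4.3 and Proposition 4.4, $\sup Z_{u^*}$ converges in law to $\sup W/t$. In view of (5), this settles the case $t=\infty$.

For $t<\infty$ it remains to see that $G(r):=\mathbb P(\sup W\le r)$ is continuous on $(0,\infty)$. It is positive there, because a centred Gaussian measure on $H$ charges every ball centred at 0. Gaussian measures are log-concave [3] and $h\mapsto\sup h$ is convex, so $\log G$ is concave. A finite concave function on an open interval is continuous. □

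**Corollary 4.5.** *Suppose that (H) holds for every $\nu_0$, and that the law of $Y$ given $X=x$ is not the same for all $x$. Then $\mathbb P(\mathcal E_n)\to1$ for every $\nu_0$ if and only if $m/\sqrt n\to\infty$.*

*Proof.* Theorem 3 gives sufficiency. Conversely, choose $x_0,x_1$ with different conditional laws and let $\nu_0=\delta_{x_0}$. Then all $u_j^*=1$, so $\mathcal E_n$ implies
$$\sum_j\big(k_{x_1}(Y_j)-1\big)\le m .$$
The summands are centred, with finite positive variance. Along any subsequence where $m/\sqrt n$ is bounded, the central limit theorem keeps $\mathbb P(\mathcal E_n)$ away from 1. □

**Dependence on the true law.** For $t<\infty$, the limit in Theorem 3 lies strictly between 0 and 1 exactly when some $k_x$ is outside the closed span of $\{k_{x'}:x'\in\operatorname{supp}\nu_0\}$. Otherwise, for instance when $\nu_0$ has full support, $W=0$ and the limit is 1 for every $t>0$. For these laws a smaller order of $m$ may suffice, and we do not determine it.

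## A Technical lemmata

**Lemma A.1.** *Let $\phi_1,\dots,\phi_m$ be i.i.d. in a separable Hilbert space, with $\|\phi_1\|\le c$ and $m\,\mathbb E\,\phi_1\otimes\phi_1\le I$. Put $\epsilon:=m\,\mathbb E\|\phi_1\|^4$ and define $\sigma,\Delta$ as in § 4.1. There is a constant $K$, depending only on $c$, such that*
$$\mathbb E\|\Delta\|_{HS}^2+\mathbb E\|\Delta\sigma\|^2+\mathbb E\sum_i\langle\phi_i,\sigma\rangle^4\le K\epsilon .$$

*Proof.* Write $\bar\phi_i$ and $\Delta_i$ for the summands of $\sigma$ and $\Delta$. First, $\mathbb E\|\Delta\|_{HS}^2=m\,\mathbb E\|\Delta_1\|_{HS}^2\le\epsilon$.

Next split $\Delta\sigma=\sum_{i\ne l}\Delta_i\bar\phi_l+\sum_i\Delta_i\bar\phi_i$. In the first sum, terms with different sets $\{i,l\}$ are orthogonal. The covariance of $\phi_2$ is at most $I/m$, so the second moment of this sum is at most
$$2m^2\,\mathbb E\|\Delta_1\bar\phi_2\|^2\le2m\,\mathbb E\|\Delta_1\|_{HS}^2\le2\epsilon .$$
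The second sum has variance at most $4c^2\epsilon$. Its mean is $m\,\mathbb E\langle\phi_1,\bar\phi_1\rangle\phi_1$, whose inner product with a unit vector is, by the Cauchy–Schwarz inequality, at most
$$\big(m\,\mathbb E\|\phi_1\|^2\|\bar\phi_1\|^2\big)^{1/2}\le2\sqrt\epsilon .$$

Lastly, $\langle\phi_1,\bar\phi_1\rangle^4\le16c^4\|\phi_1\|^4$. Given $\phi_1$, the variables $\langle\phi_1,\bar\phi_l\rangle$, $l\ge2$, are independent, centred and bounded by $2c\|\phi_1\|$, with total variance at most $\|\phi_1\|^2$. Their sum therefore has conditional fourth moment at most $(3+4c^2)\|\phi_1\|^4$. Taking expectations and multiplying by $m$ bounds the last term. □

**Lemma A.2.** *Assume (H), and let $p_n=O_{\mathbb P}(1)$ be random elements of $H$, possibly depending on the data. Then $P_n\langle b,p_n\rangle^4$ and $\sqrt n\,\|(C_n-C)p_n\|$ are $O_{\mathbb P}(1)$. They tend to 0 if moreover $Cp_n\to0$.*

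*Proof.* The first claim follows from $\mathbb EP_n\|b\|^4=P\|b\|^4$ and $n\,\mathbb E\|C_n-C\|_{HS}^2\le P\|b\|^4$.

For the second, let $E_r$ be the projection onto the first $r$ eigenvectors of $C$ with positive eigenvalue (all of them if there are fewer), and let $b_r:=b-E_rb$. Almost surely $b$ lies in the closure of the range of $C$, so $P\|b_r\|^4\to0$ as $r\to\infty$. Write
$$\langle b,p_n\rangle=\langle b,E_rp_n\rangle+\langle b_r,p_n\rangle .$$
For fixed $r$ we have $E_rp_n\to0$, so by the first claim the first term contributes $o_{\mathbb P}(1)$. The second term contributes to the $L^4(P_n)$ norm and to $\sqrt n\,\|(C_n-C)p_n\|$ at most
$$\|p_n\|\,\big(P_n\|b_r\|^4\big)^{1/4}\qquad\text{and}\qquad\|p_n\|\,\big\|\sqrt n\,(P_n-P)(b\otimes b_r)\big\|_{HS}$$
respectively. The factors multiplying $\|p_n\|$ have second moments at most $(P\|b_r\|^4)^{1/2}$ and $P(\|b\|^2\|b_r\|^2)$. These tend to 0 as $r\to\infty$, uniformly in $n$. □
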